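\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\osc}{osc}

\title{Average Cost Dynamic Programming under Total Variation Distance Ambiguity: A Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tzortzis, Charalambous and Charalambous on minimax average cost control with finite state and control spaces, when each transition distribution ranges over a total variation ball of radius $R$. For $R\in(0,2]$, subtracting $\frac R2\max V$ from the dynamic programming operator leaves a contraction of modulus $1-\frac R2$. Its fixed point solves the average cost equation, with no irreducibility assumption and no vanishing discount limit. The case $R=0$ follows, under the original irreducibility assumption, by letting $R\downarrow0$. One clause of the 2015 statement, which rewrites the equation with the oscillator semi-norm, is false in general. We give a counterexample and the exact condition for it to hold.

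For $R>0$ the same contraction gives an optimal stationary policy on Borel spaces, if the cost is bounded and continuous, the control sets are compact and the nominal kernel is setwise continuous. In that setting we also recover the characterization of bounded canonical triplets, in minimax form, for all $R\in[0,2]$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The average cost theory of Markov control models \cite{HL,Put} takes the transition law as known. Tzortzis, Charalambous and Charalambous \cite{TCC} let an adversary choose it from a total variation ball of radius $R$ around a nominal law. Their main theorem \cite[Theorem 3.8]{TCC} concerns finite spaces and assumes that the maximizing transition matrix of every stationary policy is irreducible.\footnote{All references to \cite{TCC}, including the correction made below, are to the arXiv version of December 2015. We make no claim about the journal version.} It asserts that the minimax dynamic programming equation has a solution, that the maximizing distribution is given by water-filling, and that the solution yields the minimum cost and an optimal policy. The proof uses Ces\`aro limits, invariant distributions, the Poisson equation and policy improvement.

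Wang and Si \cite[Corollary 7.1 and Remark 5]{WS} showed that on finite spaces irreducibility is unnecessary when $R>0$; see also Lu, Chen and Si \cite[Proposition 2]{LCS}, and Wang and Atia \cite{WA} for a multichain theory. The argument of \cite{WS,LCS} is the simplest earlier one known to us. It solves the discounted problem for every discount factor, bounds the oscillation of the solutions uniformly by means of a kernel of full support in the ball, and extracts a limit as the discount factor tends to one.

In this paper we show that for $R>0$ a single use of Banach's fixed point theorem replaces these three steps. The only preparation is an elementary description of the ball, which also gives the water-filling formula.

Section \ref{sec:disc} sets up the problem and describes the results. Section \ref{sec:tv} treats the maximization over the ball, and Section \ref{sec:finite} proves the main theorem. Section \ref{sec:borel} passes to Borel spaces, and Section \ref{sec:ex} contains two examples.

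\subsection{Discussion of the Main Results}\label{sec:disc}

\subsubsection{The Minimax Markov Control Model}
The state space $\X$ and the control space $\U$ are Polish. The feasible controls at $x$ form a non-empty set $\U(x)$, and $\K=\{(x,u):u\in\U(x)\}$ is Borel. The one-stage cost is $f$ and the nominal kernel is $Q^o(dz|x,u)$. Throughout we work under the standing assumption of \cite{TCC}. On finite spaces it only asks that $0\le f<\infty$.

\begin{assumption}\label{ass}
The cost $f$ is bounded, continuous and non-negative, each $\U(x)$ is compact, and $Q^o(A|\cdot,\cdot)$ is continuous on $\K$ for each Borel set $A$.
\end{assumption}

We write $\mu\ell=\int\ell\,d\mu$ and $Q\ell(x,u)=\int\ell(z)Q(dz|x,u)$. The supremum norm is $\|\ell\|$, and $\osc\ell=\sup\ell-\inf\ell$ is the oscillator semi-norm. Let $\mathcal M_1(\X)$ be the set of probability measures on $\X$. For $R\in[0,2]$ put
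\[
\beta=R/2,\qquad \B_R(\mu)=\{\nu\in\mathcal M_1(\X):\|\nu-\mu\|_{TV}\le R\},
\]
where $\|\nu-\mu\|_{TV}=|\nu-\mu|(\X)$. Abbreviate $\B_R(x,u)=\B_R(Q^o(\cdot|x,u))$. A stochastic kernel $Q$ is \emph{admissible} if $Q(\cdot|x,u)\in\B_R(x,u)$ on $\K$.

Let $G$ be the set of deterministic, possibly history dependent, policies. The stationary Markov policies $G_{SM}$ are identified with the Borel selectors $x\mapsto g(x)\in\U(x)$. For $g\in G$ and a bounded Borel terminal cost $h$, define
\[
J_n(g,x,h)=\sup_{Q\text{ admissible}}\E_x^{g,Q}\Big\{\sum_{k=0}^{n-1}f(x_k,u_k)+h(x_n)\Big\},\qquad
J(g,x)=\limsup_{n\to\infty}\frac{J_n(g,x,0)}{n},
\]
and $J_n^*(x,h)=\inf_{g\in G}J_n(g,x,h)$. A policy is \emph{optimal} if it minimizes $J(\cdot,x)$ over $G$ for every $x$. All results and proofs below are unchanged if the adversary's choice may also depend on time and on the history.

\subsubsection{The Dynamic Programming Equation}
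The equation to be solved, for a function $V$ and a constant $J^*$, is
\begin{equation}\label{dp}
J^*+V=TV,\qquad TV(x)=\inf_{u\in\U(x)}\Big\{f(x,u)+\sup_{\nu\in\B_R(x,u)}\nu V\Big\}.
\end{equation}

\textbf{Finite spaces.} The adversary keeps mass $1-\beta$ of the nominal distribution and places the remaining mass $\beta$ where $V$ is largest. The second part contributes $\beta\max V$, whatever $x$ and $u$ are, so it can serve as $J^*$. The first part has mass $1-\beta$, so it acts as a discount when $R>0$.

Theorem \ref{thm:main} turns this into a proof. It assumes irreducibility only at $R=0$. It gives every assertion of \cite[Theorem 3.8]{TCC} except the claim that \eqref{dp} is equivalent to
\begin{equation}\label{osc}
J^*+V(x)=\min_{u\in\U(x)}\Big\{f(x,u)+Q^oV(x,u)+\frac R2\osc V\Big\}.
\end{equation}
That claim is false, even under the hypotheses of \cite{TCC} (Section \ref{sec:counter}). Proposition \ref{prop:osc} says exactly when a solution of \eqref{dp} solves \eqref{osc}.

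\textbf{Borel spaces.} In \cite[Theorem 4.2]{TCC} canonical triplets are characterized by a pair of equations, but are not shown to exist. Under Assumption \ref{ass} and for $R>0$, Theorem \ref{thm:borel} constructs a bounded Borel one. Theorem \ref{thm:triplet} proves the characterization, in minimax form, for all $R\in[0,2]$.

\textbf{Origin of the ideas.} Formula \eqref{split} below is a version of the known expression of the worst-case expectation as a mixture of a supremum and a conditional value-at-risk; see Jiang and Guan \cite{JG}. The discounting effect of total variation ambiguity appears in the bound of Shi et al.\ \cite{Shi} on the range of discounted values. It is explicit in Lu, Zhong, Zhang and Blanchet \cite{LZZB}, for finite horizon models whose minimal value vanishes.

The exact reduction of average cost to discounted cost is due to Ross \cite{Ross}, who assumes that a fixed state is entered with probability at least $\beta$ at every step; see \cite{FH} for its extensions. The admissible kernels need not have such a state. Our observation is that a maximizer of $V$ can take its place, although it varies with $V$, because only the number $\max V$ enters the equation.

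\section{Maximization over a Total Variation Ball}\label{sec:tv}
Fix $\mu\in\mathcal M_1(\X)$ and a bounded Borel function $\ell$. Let $\Lambda(\mu)$ be the set of measures $\lambda$ with $0\le\lambda\le\mu$ and $\lambda(\X)=1-\beta$. We write $\Lambda(x,u)$ when $\mu=Q^o(\cdot|x,u)$.

\begin{lemma}\label{lem:ball}
For $R\in[0,2]$ we have $\B_R(\mu)=\{\lambda+\beta\eta:\lambda\in\Lambda(\mu),\ \eta\in\mathcal M_1(\X)\}$. Consequently
\begin{equation}\label{split}
\sup_{\nu\in\B_R(\mu)}\nu\ell=\beta\sup\ell+\sup_{\lambda\in\Lambda(\mu)}\lambda\ell .
\end{equation}
\end{lemma}

\begin{proof}
For $\nu\in\mathcal M_1(\X)$, the largest measure below both $\mu$ and $\nu$ is $\mu-(\mu-\nu)^+$, of mass $1-\frac12\|\nu-\mu\|_{TV}$. Scaling it down if necessary, we see that $\nu\in\B_R(\mu)$ if and only if $\nu\ge\lambda$ for some $\lambda\in\Lambda(\mu)$. The remainder $\nu-\lambda$ then has mass $\beta$. Maximizing separately over $\lambda$ and $\eta$ gives \eqref{split}.
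\end{proof}

\subsection{The Maximizing Measure}\label{sec:wf}
The best $\lambda$ is obtained by deleting mass $\beta$ from $\mu$, starting at the lowest values of $\ell$. To check this, let $t$ be the least $s\ge\inf\ell$ with $\mu(\ell\le s)\ge\beta$. Then $\mu(\ell>t)\le1-\beta\le\mu(\ell\ge t)$, so $\Lambda(\mu)$ contains
\begin{equation}\label{lam}
\lambda^*=\big(1_{\{\ell>t\}}+\theta\,1_{\{\ell=t\}}\big)\mu,\qquad
\theta=\frac{1-\beta-\mu(\ell>t)}{\mu(\ell=t)}\quad(\text{with }0/0=0).
\end{equation}
For every $\lambda\in\Lambda(\mu)$ and $s\in\mathbb R$,
\begin{equation}\label{dual}
\lambda\ell=(1-\beta)s+\int(\ell-s)\,d\lambda\le(1-\beta)s+\int(\ell-s)^+d\mu ,
\end{equation}
with equality when $\lambda=\lambda^*$ and $s=t$. Hence $\lambda^*$ is a maximizer.

Now let $\X$ be finite. Let $\X^+$ be the set where $\ell$ is largest, and let $\X_0,\X_1,\dots$ be the other level sets of $\ell$, if any, in increasing order. By Lemma \ref{lem:ball}, $\nu^*=\lambda^*+\beta\eta$ maximizes $\nu\ell$ over the ball, for any probability $\eta$ on $\X^+$. The mass deleted outside $\X^+$ is $\alpha/2$, where $\alpha=\min\{R,\,2(1-\mu(\X^+))\}$. Therefore
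\begin{equation}\label{wf}
\nu^*(\X^+)=\mu(\X^+)+\frac\alpha2,\qquad
\nu^*(\X_k)=\Big(\mu(\X_k)-\Big(\frac\alpha2-\sum_{j<k}\mu(\X_j)\Big)^+\Big)^+ .
\end{equation}
This is the water-filling solution of \cite{CTLC,TCC}.

\section{Minimax Control for Finite State and Control Spaces}\label{sec:finite}
In this section $\X$ and $\U$ are finite. Given $V$, let $Q^*(\cdot|x,u)$ be the measure $\nu^*$ of Section \ref{sec:wf} for $\ell=V$ and $\mu=Q^o(\cdot|x,u)$. Then \eqref{dp} reads
\begin{equation}\label{dpq}
J^*+V(x)=\min_{u\in\U(x)}\Big\{f(x,u)+\sum_{z\in\X}Q^*(z|x,u)V(z)\Big\}.
\end{equation}
We begin with the usual verification argument.

\begin{theorem}\label{thm:ver}
Let $R\in[0,2]$. If $(V,J^*)$ solves \eqref{dp} and $g^*(x)$ attains the minimum for every $x$, then $J(g^*,x)=J^*\le J(g,x)$ for all $g\in G$ and $x\in\X$.
\end{theorem}

\begin{proof}
For every admissible $Q$ and every $(x,u)\in\K$,
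\begin{equation}\label{one}
f(x,g^*(x))+QV(x,g^*(x))\le J^*+V(x)\le f(x,u)+Q^*V(x,u).
\end{equation}
Apply this at times $0,\dots,n-1$, take expectations and add. The terms in $V$ telescope, leaving
\begin{equation}\label{saddle}
J_n(g^*,x,V)\le nJ^*+V(x)\le J_n(g,x,V),\qquad g\in G.
\end{equation}
Dropping the terminal cost changes $J_n$ by at most $\|V\|$. Divide by $n$ and let $n\to\infty$ to get $J(g^*,x)\le J^*\le J(g,x)$. The choice $g=g^*$ gives the equality.
\end{proof}

\subsection{Existence}
We now prove the main theorem. For $g\in G_{SM}$, let $Q^o(g)$ be the matrix with entries $Q^o(z|x,g(x))$. At $R=0$ we have $Q^*=Q^o$, so the hypothesis made there is exactly that of \cite{TCC}.

\begin{theorem}\label{thm:main}
Let $\X$ and $\U$ be finite. Suppose that $R\in(0,2]$, or that $R=0$ and $Q^o(g)$ is irreducible for every $g\in G_{SM}$.
\begin{enumerate}
\item[(a)] Equation \eqref{dp} has a solution $(V,J^*)$. Equivalently, \eqref{dpq} has one, with $Q^*$ given by the water-filling formula \eqref{wf}.
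\item[(b)] Every $g^*\in G_{SM}$ that attains the minimum at each state is optimal.
\item[(c)] The least average cost equals $J^*$ from every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:ver} only (a) needs proof.

\emph{The case $R>0$.} Put $SV=TV-\beta\sup V$. By \eqref{split},
\begin{equation}\label{S}
SV(x)=\min_{u\in\U(x)}\Big\{f(x,u)+\sup_{\lambda\in\Lambda(x,u)}\lambda V\Big\}.
\end{equation}
Each $\lambda$ has mass $1-\beta$, so $\|SV-SW\|\le(1-\beta)\|V-W\|$. By Banach's theorem $S$ has a fixed point $V$. Then $TV=V+\beta\sup V$, which is \eqref{dp} with $J^*=\beta\sup V$.

\emph{The case $R=0$.} There is now no ambiguity, and we use the classical compactness argument, with a vanishing radius in place of a vanishing discount. Write $T_r$ for the operator of radius $r$. For $r>0$ take a solution of $J_r+V_r=T_rV_r$, shifted so that $\min V_r=0$. Theorem \ref{thm:ver} gives $0\le J_r\le\|f\|$.

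Along some sequence $r\downarrow0$, one policy $g$ is minimizing and one state $\bar x$ has $V_r(\bar x)=0$. Let $P=Q^o(g)$. Since $f\ge0$ and each ball contains its center, $PV_r\le V_r+\|f\|$. Iterating,
\[
P^k(\bar x,z)\,V_r(z)\le (P^kV_r)(\bar x)\le k\|f\|,\qquad z\in\X,\ k\ge0.
\]
By irreducibility each $z$ has $P^k(\bar x,z)>0$ for some $k$. So the pairs $(V_r,J_r)$ are bounded along the sequence and have a limit point $(V,J^*)$. As $T_0$ is continuous and $\|T_rV_r-T_0V_r\|\le r\|V_r\|$, we obtain $J^*+V=T_0V$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}
For $R>0$ the contraction gives two further facts. First, any solution of \eqref{dp} can be shifted so that $\beta\max V=J^*$, and it is then the fixed point of $S$. Thus $V$ is unique up to an additive constant. Second, since $T$ commutes with adding constants, induction gives
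\[
T^n0-nJ^*=S^n0+\beta\sum_{k<n}\big(\max S^k0-\max V\big),
\]
where $V$ is the fixed point. The right side converges geometrically. So the convergence of value iteration, postulated in \cite[Assumption 3.1]{TCC}, always holds when $R>0$.
\end{remark}

\subsection{Limitations of the Oscillator Form}

\begin{proposition}\label{prop:osc}
Let $\X$ and $\U$ be finite, let $(V,J^*)$ solve \eqref{dp}, and let $\X^-$ be the set where $V$ is smallest. Then $(V,J^*)$ solves \eqref{osc} if and only if, at every $x$, some minimizer $u$ in \eqref{dp} satisfies $Q^o(\X^-|x,u)\ge R/2$.
\end{proposition}

\begin{proof}
Let $\mu=Q^o(\cdot|x,u)$ and $\ell=V$. By Section \ref{sec:tv}, the expression in braces in \eqref{osc} exceeds the one in \eqref{dp} by
\[
\mu V-\lambda^*V-\beta\min V=\int(V-\min V)\,d(\mu-\lambda^*)\ge0 .
\]
This excess vanishes exactly when all the deleted mass lies in $\X^-$, that is, when $\mu(\X^-)\ge\beta$. The two minima agree exactly when the excess vanishes at some minimizer in \eqref{dp}.
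\end{proof}

\section{Minimax Control for Borel Spaces}\label{sec:borel}
The contraction estimate did not use finiteness. It remains to check measurability and to allow for $\sup V$ not being attained. We use the following selection theorem \cite{BP}, \cite[Appendix D]{HL}. If $\K$ is Borel with non-empty compact sections $\U(x)$, and $v:\K\to\mathbb R$ is Borel and continuous in $u$, then $\min_{u\in\U(x)}v(x,u)$ is Borel in $x$ and is attained by a Borel selector.

\subsection{Existence of an Optimal Policy}

\begin{theorem}\label{thm:borel}
Let Assumption \ref{ass} hold and let $R\in(0,2]$. Then \eqref{dp} has a solution $(V,J^*)$ with $V$ bounded and Borel, and some $g^*\in G_{SM}$ attains the infimum at every state. For any such $V$, $J^*$ and $g^*$,
\begin{equation}\label{exact}
J_n(g^*,x,V)=J_n^*(x,V)=nJ^*+V(x),\qquad x\in\X,\ n\ge0.
\end{equation}
In particular $g^*$ is optimal and its average cost is $J^*$.
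\end{theorem}

\begin{proof}
Let $W$ be bounded and Borel. By \eqref{dual},
\[
\sup_{\lambda\in\Lambda(x,u)}\lambda W=\min_{\inf W\le s\le\sup W}\Big\{(1-\beta)s+\int(W(z)-s)^+Q^o(dz|x,u)\Big\}.
\]
The expression in braces is continuous on $\K$, because $(W-s)^+$ is a uniform limit of simple functions. It is also $1$-Lipschitz in $s$. The minimum is therefore a uniform limit of minima over finite sets of values of $s$, and so it is continuous on $\K$. By the selection theorem, the minimum in \eqref{S} is attained by a selector, and $S$ maps the Banach space of bounded Borel functions into itself. Its fixed point solves \eqref{dp} as before.

The left inequalities in \eqref{one} and \eqref{saddle} are unchanged. For the right ones, take $\varepsilon>0$ and $z$ with $V(z)\ge\sup V-\varepsilon$. Replace $Q^*(\cdot|x,u)$ by $\lambda^*+\beta\delta_z$, where $\lambda^*$ is given by \eqref{lam} for $\ell=V$ and $\mu=Q^o(\cdot|x,u)$. The threshold $t$ is Borel in $(x,u)$, since for $s\ge\inf V$ we have $t\le s$ exactly when $Q^o(V\le s\,|x,u)\ge\beta$. Hence $\theta$ is Borel too, and we have defined an admissible kernel.

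This kernel satisfies the right inequality in \eqref{one} up to $\varepsilon$, so the right inequality in \eqref{saddle} holds up to $n\varepsilon$. Letting $\varepsilon\downarrow0$ gives \eqref{saddle}, and hence \eqref{exact}. Optimality follows as in Theorem \ref{thm:ver}.
\end{proof}

\subsection{General Dynamic Programming}

\begin{definition}
Let $\rho$ and $h$ be bounded Borel functions and let $\varphi\in G_{SM}$. We call $(\rho,h,\varphi)$ a \emph{canonical triplet} if $J_n(\varphi,x,h)=J_n^*(x,h)=n\rho(x)+h(x)$ for all $x\in\X$ and $n\ge0$.
\end{definition}

In \cite{TCC} the functions $\rho$ and $h$ are also taken to be continuous and non-negative. The characterization does not need this.

\begin{theorem}\label{thm:triplet}
Let Assumption \ref{ass} hold and let $R\in[0,2]$. For bounded Borel $\rho,h$ and $\varphi\in G_{SM}$, the triplet $(\rho,h,\varphi)$ is canonical if and only if, at every $x$,
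\begin{enumerate}
\item[(a)] $\rho(x)=\inf_{u\in\U(x)}\sup_{\nu\in\B_R(x,u)}\nu\rho$;
\item[(b)] $\rho(x)+h(x)=Th(x)$;
\item[(c)] $\varphi(x)$ attains the infimum in both {\rm(a)} and {\rm(b)}.
\end{enumerate}
If $R>0$, condition {\rm(a)} holds at every $x$ exactly when $\rho$ is constant.
\end{theorem}

\begin{proof}
The case $n=1$ of the definition says precisely that (b) holds and that $\varphi$ attains its infimum. We may therefore assume this in both directions.

Let $R>0$. A constant $\rho$ satisfies (a), and every control attains that infimum. Conversely, (a) and \eqref{split} give $\inf\rho\ge\beta\sup\rho+(1-\beta)\inf\rho$, which forces $\rho$ to be constant. So we must show that the triplet is canonical exactly when $\rho$ is constant. If $\rho$ is constant, apply \eqref{exact} to the solution $(h,\rho)$ and the policy $\varphi$. If the triplet is canonical, take $(V,J^*)$ from Theorem \ref{thm:borel}. The bound $|J_n^*(x,h)-J_n^*(x,V)|\le\|h-V\|$, valid for all $n$, gives $\rho\equiv J^*$.

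Let $R=0$, where the argument is classical \cite[Section 5.2]{HL}. If the triplet is canonical, using $u$ once and $\varphi$ afterwards shows that
\[
(n+1)\rho(x)+h(x)\le f(x,u)+Q^o(n\rho+h)(x,u),
\]
with equality for $u=\varphi(x)$. Dividing by $n$ and letting $n\to\infty$ gives (a) and the rest of (c). Conversely, under any policy, (b) and (a) give
\[
\E_x\{f(x_k,u_k)+h(x_{k+1})-h(x_k)\}\ge\E_x\{\rho(x_k)\}\ge\rho(x).
\]
By (c) both are equalities under $\varphi$. Summing over $k<n$ shows that the triplet is canonical.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An Irreducible Model in Which the Oscillator Form Fails}\label{sec:counter}
Let $\X=\{1,2\}$, $\U=\{u_1,u_2\}$ and $R=1$. Take
\[
Q^o(u_1)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
Q^o(u_2)=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},
\]
with $f(1,u_1)=0$, $f(1,u_2)=3$ and $f(2,\cdot)=15$. For any $V$ with $V(2)>V(1)$, water-filling gives
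\[
Q^*(u_1)=Q^*(u_2)=\begin{pmatrix}0&1\\1/2&1/2\end{pmatrix}.
\]
The pair $V=(10,20)$, $J^*=10$ solves \eqref{dpq}, with minimizer $u_1$ at state $1$. So the minimum average cost is $10$. All the matrices $Q^o(g)$ and $Q^*(g)$ are irreducible.

Now let $(W,J)$ solve \eqref{osc}, and put $d=W(2)-W(1)$. The two states give
\[
J-|d|/2=\min\{d,\ 3+d/2\}=15-d .
\]
Hence $d=8$ and $J=11$, and $u_2$ is the only minimizer at state $1$. The invariant distribution of $Q^*$ is $(\frac13,\frac23)$, so against $Q^*$ this policy has average cost $11$. Thus \eqref{osc} gives the wrong value and a policy that is not optimal. The canonical triplet $(10,V,u_1)$ likewise violates the oscillator version of \cite[Theorem 4.2]{TCC}.

\subsection{A Reducible Model}
The example of \cite[Section 5.2]{TCC}, solved there by a generalized policy iteration, has $R=14/9$ and
\[
Q^o(u_1)=\frac19\begin{pmatrix}0&5&4\\0&9&0\\0&0&9\end{pmatrix},\qquad
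Q^o(u_2)=\frac19\begin{pmatrix}2&7&0\\3&6&0\\8&0&1\end{pmatrix},
\]
with $f(\cdot,u_1)=(2,1,3)$ and $f(\cdot,u_2)=(\frac12,3,0)$. Here $1-\beta=\frac29$. When $V(2)\ge V(1)\ge V(3)$, the equation $V=SV$ reads
\[
V(1)=\tfrac12+\tfrac29V(2),\qquad V(2)=1+\tfrac29V(2),\qquad
V(3)=\min\big\{3+\tfrac29V(3),\ \tfrac29V(1)\big\}.
\]
Its solution $V=(\frac{11}{14},\frac97,\frac{11}{63})$ has the assumed order. Hence $J^*=\frac79\cdot\frac97=1$ and $g^*=(u_2,u_1,u_2)$, as found in \cite{TCC}.

\section{Conclusions}
A total variation ball of radius $R>0$ turns the minimax average cost equation into a discounted one with factor $1-R/2$. The minimum average cost is $R/2$ times the supremum of the discounted solution. This proves the theorem of \cite{TCC} in its water-filling form, with irreducibility needed only at $R=0$, and for $R>0$ it extends to Borel spaces under Assumption \ref{ass}. On finite spaces the solution satisfies the oscillator form precisely under the mass condition of Proposition \ref{prop:osc}.

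\end{document}
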